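# Learning Mixtures of Markov Random Fields without Separation or Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single Markov random field of bounded width can be learned efficiently on any graph and at any temperature. Known guarantees for mixtures of such models need rank or separation conditions together with a sparse graph. We remove both requirements. Let $N=n/\epsilon$. We properly learn any mixture of a constant number of bounded-width Markov random fields on $\{0,1\}^n$ to total variation distance $\epsilon$, using $\mathrm{poly}(N)$ samples and time $N^{O(1)}n^{O(\log N/\log\log N)}$. The time is polynomial when the interactions obey known upper bounds whose sum at each site is polylogarithmic. This includes mean-field models at every constant temperature. The analysis rests on a linear independence theorem for exponentials of real polynomials on the cube, which we turn into a sum-of-squares certificate of constant size.

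## 1 Introduction

Markov random fields (MRFs) describe high-dimensional distributions through local interactions. Learning a single MRF is well understood [8, 23, 14]. In particular, Klivans and Meka [14] need only *bounded width*: the total strength of the interactions at each site is at most a constant. The graph may be dense, and correlations need not decay.

Data pooled from several populations follow a mixture of such models. For mixtures of product distributions, no separation between the components is needed. Feldman, O'Donnell and Servedio [11] learn any constant number of components in polynomial time. It is natural to ask whether the two theories can be combined, so that mixtures of MRFs are learnable under bounded width alone.

There are three obstacles. First, conditioning on a few sites does not turn a dense model into a product distribution. Second, the parameters are not identifiable. For spins $s\in\{\pm1\}^n$ and a vector $v$ with $v_1=0$, the Hamiltonians $\pm\langle v,s\rangle$ and $\pm s_1\langle v,s\rangle$ give the same uniform mixture. Third, candidates cannot be compared by likelihood, because approximating their partition functions is NP-hard [21].

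**Main Results and Contributions.** We give a proper learner for every mixture of a constant number of bounded-width MRFs of constant order (Theorem 3.2). It uses polynomially many samples and quasi-polynomial time. It assumes nothing about separation, mixing weights, degrees or correlation decay. To our knowledge, no subexponential-time algorithm was known in this generality, even for two Ising models.

The algorithm runs in polynomial time for mean-field models, and for models on a known graph of any degree $d$ with couplings of order $1/d$ (Corollary 3.3). We do not obtain polynomial time in the general case.

There are two main technical contributions.

1. Exponentials of real low-degree polynomials are linearly independent as soon as every two of the polynomials differ on sufficiently many disjoint leading monomials.
2. A candidate mixture with nearly correct single-site conditionals becomes close in total variation after one update of its weights, however slowly its Glauber dynamics mixes.

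**Related Work.** Meilă and Jordan [17] fit mixtures of trees by EM. The closest guarantees are those of Anandkumar, Hsu, Huang and Kakade [1]. They require rank conditions, sparse separators in the union graph (or sparse local separators and correlation decay), and a variable that is independent of the others within each component. Gordon, Mazaheri, Rabani and Schulman [12] identify mixtures of Bayesian networks on a known bounded-degree graph under a separation condition. Both works reduce to mixtures of product distributions [11, 9] by conditioning. A recent preprint of Sood and Shah [22] concerns mixtures of exponential families. We use none of its results and have not made a detailed comparison with it.

Several of our tools have precedents. Belkin and Sinha [4] use real algebraic geometry to obtain polynomial identifiability. Liu and Moitra [16] combine annihilating operators with sum-of-squares relaxations for Gaussian mixtures. Merging components across a gap in scale follows Moitra and Valiant [18]. Kwon, Efroni, Caramanis and Mannor [15] analyze two-component product mixtures by counting distinguishable coordinates and erasing small differences in a surrogate model. Lemma D.1 extends this device to MRFs. We round pseudo-expectations by reweighting, as in [2, 13], and compress Taylor expansions by random features [19]. Our selection criterion is a form of Besag's pseudo-likelihood [6]. The independence proof adapts Bergelson's PET induction [5].

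## 2 Problem Setup

**Definition 1 (Markov random field).** A *Hamiltonian* of order $t$ is a real polynomial $H(x)=\sum_{1\le|T|\le t}\theta_Tx_T$ on $\{0,1\}^n$, where $x_T=\prod_{i\in T}x_i$. Its MRF is the distribution proportional to $e^{H}$. Its *width* is $\max_i\sum_{T\ni i}|\theta_T|$.

Ising models are the case $t=2$. Passing to $\pm1$ spins changes the width by a factor depending only on $t$.

We receive independent samples from $p=\sum_{j=1}^kw_jp_j$, where $p_j$ has Hamiltonian $H_j$, coefficients $\theta^j$, order $t$ and width at most $\beta$. We must output the weights and coefficients of a mixture of at most $k$ MRFs that is $\epsilon$-close to $p$ in total variation.

**Definition 2 (Envelope).** An *envelope* is a known family $\nu_T\ge0$ such that $|\theta^j_T|\le\nu_T$ for all $j$ and $T$. We write $\Delta=2+\max_i\sum_{T\ni i}\nu_T$.

An envelope is not an additional assumption. The choice $\nu_T=\beta$ is always valid and gives $\Delta\le2+\beta n^{t-1}$.

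### 2.1 Notation

Constants $C,c$ and all $O(\cdot)$ terms depend only on $k,t,\beta$. By decreasing $\epsilon$, we may assume that $N=n/\epsilon$ exceeds any given constant. For a measure $p$, we write $p[F]=\sum_xp(x)F(x)$. To *pin* sites is to restrict a measure to given values of those sites, without normalizing. We use three elementary facts for constant width.

- Flipping one bit changes any positive combination of MRFs by at most a constant factor.
- Changing every coefficient by at most $\eta$ changes an MRF by $O(n^t\eta)$ in $\ell_1$.
- Pinning $O(1)$ sites increases neither the width nor $\Delta$, and reduces each weight by at most a constant factor.

The *norm* of a multilinear polynomial in $x$ is the sum of the absolute values of its coefficients. A measure $\hat p$ is *$\zeta$-accurate* for $p$ if
$$|\hat p[F]-p[F]|\le\zeta\quad\text{and}\quad\big|\hat p[|F|]-p[|F|]\big|\le\zeta$$
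for every $F$ of norm at most $1$ and degree at most $\log(1/\zeta)$.

Consider the convex hull of $M$ functions bounded by $1$, composed with a fixed $1$-Lipschitz map. On this class, $m$ samples give uniform error $O(\sqrt{\log(M/\gamma)/m})$ with probability $1-\gamma$ [3]. Hence the empirical measure of $\mathrm{poly}(N/\zeta)$ samples is $\zeta$-accurate with probability $1-N^{-2}$. Pinning a set $Y$ multiplies the accuracy parameter by at most $e^{|Y|}$. Moving $p$ by $\eta$ in $\ell_1$ adds at most $\eta$ to it.

## 3 Algorithms

> **Algorithm 1: Learning a mixture of MRFs**
> 1. Build a list of Hamiltonians by repeated calls to Algorithm 2, as specified in Appendix C.1.
> 2. Select a combination $f=\sum_lf_l$ of at most $k$ of their exponentials (Section 3.3).
> 3. Return the corresponding MRFs. The weight of the $l$-th is the average of $f_l/f$ on fresh samples.

Fix a *block* $B$ of constantly many sites. Write $x=(\sigma,y)$, where $\sigma=x_B$. Define the *local vector* $q_j(y)\in\mathbb R^{2^{|B|}}$ by $q_j(y)_\sigma=e^{H_j(\sigma,y)-H_j(0,y)}$, and put $m_j(y)=w_jp_j(0,y)$. Then
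$$p(\cdot,y)=\sum_jm_j(y)\,q_j(y).\tag{1}$$
The factors $m_j(y)$ can vary over an exponential range, while the local vectors are exponentials of bounded functions. The algorithm uses only the following consequence of (1).

*Whatever the posterior over components may be, the conditional law of a block lies in the span of the $k$ local vectors.*

**Overview of our approach.**

1. Section 3.1 arranges the unknown coefficients into constantly many groups, called slots.
2. Section 3.2 relaxes the span condition to a semidefinite program. Every solution reveals one new slot, outside a constant set of sites.
3. Section 3.3 selects among the resulting candidates without computing partition functions.

### 3.1 Slots and Local Variables

**Definition 3 (Regular mixture).** Hamiltonians $H_1,\dots,H_K$ are *$(R,\delta)$-separated* if the following holds for every pair $j\ne j'$. The difference $H_j-H_{j'}$ has degree $d_{jj'}\ge1$, and there are $R$ pairwise disjoint sets $T$ of size $d_{jj'}$ with $|\theta^j_T-\theta^{j'}_T|\ge\delta$. These sets are the *witnesses* of the pair.

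A mixture of at most $k$ components and total mass at most $1$ is *$(R,\delta)$-regular* if its Hamiltonians are $(R,\delta)$-separated, have width at most $\beta+1$ and obey the envelope, and all its weights are at least $\delta$.

After pinning a few sites, every mixture is very close to a regular one (Lemma D.1). In this subsection and the next, $p$ is regular and $k$ denotes its number of components.

For each $d\in[t]$, group together the components whose coefficients agree on all sets of size at least $d$. Such a group is a *slot* $s$ of degree $d$. Its *value* is the common vector $(\theta_{s,T})_{|T|=d}$. Each component belongs to one slot of each degree, so there are at most $kt$ slots.

The *parent* of a slot of degree $d<t$ is the slot of degree $d+1$ that contains it. We maintain a set of *known* slots, closed under taking parents. An unknown slot is *exposed* if it has degree $t$ or its parent is known.

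For a slot $s$ of degree $d$ and a nonempty $T\subseteq B$ with $|T|\le d$, define
$$v_{s,T}(y)=\exp\Big(\tfrac12\sum_{|T'|=d,\ T'\cap B=T}\theta_{s,T'}\,x_{T'\setminus B}\Big).$$
The local vectors are monomials in these quantities:
$$z_{j,T}=\prod_{s\ni j,\ \deg s\ge|T|}v_{s,T},\qquad (q_j)_\sigma=\prod_{T\subseteq\operatorname{supp}\sigma,\ 1\le|T|\le t}z_{j,T}^2.\tag{2}$$
If $|T|=d$, then $v_{s,T}=e^{\theta_{s,T}/2}$ depends on neither $B$ nor $y$. We call such a variable *global*.

Suppose that we are given the values of the known slots and the coefficients of each pair on its witnesses. For these variables, set $\hat v_{s,T}=v_{s,T}(y)$. Let every other $\hat v_{s,T}$ be a formal indeterminate. Define $\hat z$ and $\hat q$ from $\hat v$ by (2), and set
$$\Psi(x)=\hat q_1\wedge\dots\wedge\hat q_k\wedge e_{x_B}.$$
Its coordinates $\Psi_\Sigma$ are minors of order $k+1$. By (1), $\sum_\sigma p(\sigma,y)\Psi(\sigma,y)=0$ when the indeterminates take their true values.

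### 3.2 Recovery of One Slot

Let $r$ be the constant of Lemma 4.1 for $K=2k$, and let $b=2k^2rt$. Let $C_0$ be a sufficiently large constant, fixed in Appendix B. The degree of a Laurent monomial is the sum of the absolute values of its exponents.

**Lemma 3.1 (Dictionary).** Let $N^{-O(1)}\le\zeta\le1/N$, and let $D$ be the least integer with $D!\ge\zeta^{-2}$. For each block $B$ of size at most $b$, one can sample a set $\mathcal D_B$ of $N^{O(1)}\Delta^{O(D)}$ monomials in $y$, each of degree at most $tD$, with the following property.

With probability $1-N^{-2}$, for all such blocks and all regular mixtures, every Laurent monomial of degree at most $2C_0$ in the $v_{s,T}(y)$ is uniformly $\zeta$-close to a combination of $\mathcal D_B$ of norm at most $C_1=O(1)$.

The program has one unknown function $F_{B,\mu}(y)$ for each block $B$ of size at most $b$ and each Laurent monomial $\mu$ of degree at most $2C_0$ in the indeterminates. This function is a combination of $\mathcal D_B$ of norm at most $C_1+1$. Put $\widetilde{\mathbb E}_{B,y}\,\mu=F_{B,\mu}(y)$ and extend linearly. The constraints are as follows.

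- **(P1)** $F_{B,1}=1$. If $\mu$ involves only global variables, then $F_{B,\mu}$ is a constant $\widetilde{\mathbb E}\mu$ that does not depend on $B$.
- **(P2)** At every sample point, the matrix $(F_{B,\mu\mu'}(y))$, indexed by monomials of degree at most $C_0$, is $\succeq-\sqrt\zeta\,I$.
- **(P3)** $\big|\hat p\big[g\cdot\widetilde{\mathbb E}_{B,y}(\mu\Psi_\Sigma)\big]\big|\le\sqrt\zeta$ for all $g\in\mathcal D_B$, all $\Sigma$, and all $\mu$ of degree at most $C_0$.

A *selection* is a set $A$ of global coordinates $(s,T)$ of exposed slots. It contains at most $r$ coordinates from each slot, and their sets $T$ are pairwise disjoint within each slot. It is *full* if it contains exactly $r$ coordinates from every exposed slot. There are at most $k$ exposed slots, so $|A|\le kr$.

> **Algorithm 2: Recovery of one slot**
> 1. Solve (P1)–(P3). If the program is infeasible, output nothing.
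> 2. Enumerate a selection $A$, an exposed slot $s$, and numbers $a_\tau\in\zeta\mathbb Z\cap[-\beta-2,\beta+2]$ for $\tau\in A$.
> 3. Put $\Phi=\prod_{\tau\in A}(\hat v_\tau^2e^{-a_\tau}-1)$ and $Z=\bigcup_{(s,T)\in A}T$.
> 4. For each $T$ of size $\deg s$ that avoids $Z$, put $\hat\theta_{s,T}=\log\big(\widetilde{\mathbb E}[\Phi^2\hat v_{s,T}^2]/\widetilde{\mathbb E}[\Phi^2]\big)$, clipped to $[-\nu_T,\nu_T]$.
> 5. Output every triple $(s,Z,\hat\theta_s)$ for which these values are defined.

### 3.3 Selection of a Candidate

Given a list of Hamiltonians and a precision $\eta$, discard those of width greater than $\beta+1$. A *candidate* is a sum $f$ of at most $k$ terms $f_l=e^{a_l+\hat H_l}$. Here $\hat H_l$ is in the list, $a_l\in\eta\mathbb Z$, and $|a_l|\le(\beta+2)n+\log(1/\eta)$.

The conditional probability $f(1\mid x_{-i})$ can be computed without normalizing $f$. We choose the candidate that minimizes the average of $\sum_i(x_i-f(1\mid x_{-i}))^2$ on fresh samples. Up to a term independent of $f$, the mean of this loss is
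$$\operatorname{err}(f)=\sum_i\mathbb E_p\big(f(1\mid x_{-i})-p(1\mid x_{-i})\big)^2.$$

### 3.4 Main Theoretical Results

**Theorem 3.2.** Fix $k,t,\beta$. Let $p$ be any mixture of $k$ MRFs of order $t$ and width at most $\beta$. Algorithm 1 uses $N^{O(1)}$ samples and time
$$N^{O(1)}\cdot\Delta^{O(\log N/\log\log N)}.$$
With probability at least $1-1/N$, it returns a mixture of at most $k$ MRFs, of order $t$ and width at most $\beta+1$, that is $\epsilon$-close to $p$ in total variation.

The trivial envelope gives the bound in the abstract. Since $(\log N)^{\log N/\log\log N}=N$, we also obtain the following.

**Corollary 3.3.** The running time is polynomial in $n/\epsilon$ whenever $\Delta\le(\log N)^{O(1)}$. This holds for bounded-width mixtures of:

- mean-field models, with $|\theta_T|\le\mathrm{polylog}(n)/n^{|T|-1}$;
- Ising models supported on a known graph of any maximum degree $d$, with couplings at most $\mathrm{polylog}(n)/d$ in absolute value.

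**Computational Complexity.** Each program has size $N^{O(1)}\Delta^{O(D)}$, and we solve $N^{O(1)}$ of them. The equalities (P1) can be removed by substitution. For correct inputs, the other constraints are feasible with slack $\Omega(\sqrt\zeta)$ (Appendix B). The ellipsoid method with polynomially many bits of precision therefore suffices.

## 4 Analysis Overview

The basic lemma is qualitative.

**Lemma 4.1 (Linear independence).** For all $K,t$ there is an $r$ with the following property. Take at most $K$ real multilinear polynomials $H_j$ of degree at most $t$. Suppose that each pairwise difference is nonconstant and has $r$ pairwise disjoint monomials of its top degree with nonzero coefficients. Then the functions $e^{H_j}$ are linearly independent on the cube.

We apply it only on blocks of constant size, so algebra supplies a quantitative version. A *pattern* consists of:

- a block of at most $b$ sites and a number $K\le2k$;
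- for each pair $j<j'$, a degree $d_{jj'}\in[t]$ and $r$ disjoint witnesses of that size in the block.

Treat the $z_{j,T}$ as indeterminates, and define $q_j$ by (2). Let $\Gamma=\|q_1\wedge\dots\wedge q_K\|^2$ be the Gram determinant, and put
$$U=\prod_{j<j'}\ \prod_{T\text{ a witness of }(j,j')}\big(z_{j',T}^2/z_{j,T}^2-1\big).$$
The *ties* of the pattern are the relations $z_{j,T}=z_{j',T}$ for $|T|>d_{jj'}$.

**Lemma 4.2 (Certificate).** For each pattern there are an integer $a\ge1$ and real Laurent polynomials $G,S_1,\dots,S_m$ such that, modulo the ties,
$$U^{2a}+\sum_iS_i^2=G\,\Gamma.\tag{3}$$
In particular, take at most $2k$ Hamiltonians of width at most $\beta+2$ that are $(r,\delta)$-separated, with $\delta\le1/N$. Let $B$ be the union of their witnesses. Then for every $y$ and all real $c_j$,
$$\Big\|\sum_jc_jq_j(y)\Big\|\ge\delta^{C_2}\max_j|c_j|,\qquad C_2=O(1).\tag{4}$$

The next three lemmas analyze the algorithm.

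**Lemma 4.3 (One slot).** There is a constant $c\in(0,1)$ with the following property. Let $p$ be $(r,\delta)$-regular with $\delta\le1/N$. Let $\hat p$ be $\zeta$-accurate for $p$, where $N^{-O(1)}\le\zeta\le\delta^{1/c}$. Suppose that the dictionaries satisfy Lemma 3.1 and that some slot is unknown. Then Algorithm 2 outputs a triple with $|Z|\le rt$ and
$$|\hat\theta_{s,T}-\theta_{s,T}|\le\zeta^c\quad\text{for all }T\text{ that avoid }Z.$$

**Lemma 4.4 (List recovery).** Let $p$ be any mixture as in Theorem 3.2, and let $N^{-O(1)}\le\eta\le1/N$. Within the sample and time bounds of that theorem, one can compute a list of $N^{O(1)}$ Hamiltonians with the following property. With probability $1-O(N^{-2})$, every $H_j$ with $w_j\ge\eta$ is within $\eta$, in every coefficient, of a member of the list.

**Lemma 4.5 (From conditionals to total variation).** There is a constant $C_3$ with the following property. Let $f=\sum_lf_l$ be a sum of at most $k$ positive multiples of MRFs $p'_l$ of width at most $\beta+1$. If $\operatorname{err}(f)\le N^{-C_3}$, then
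$$\Big\|p-\sum_l\mathbb E_p[f_l/f]\,p'_l\Big\|_1\le\epsilon.$$

*Proof of Theorem 3.2.* Apply Lemma 4.4 with $\eta=N^{-C_3-t-2}$. Let $p^+$ be the part of $p$ formed by the components of weight at least $\eta$. Each log-partition function has absolute value at most $(\beta+1)n$. So some candidate equals $p^+$ up to a pointwise factor $e^{\pm O(n^t\eta)}$.

The conditionals of $p^+$ and $p$ at site $i$ differ by at most the posterior probability of the omitted components given $x_{-i}$. This posterior has mean at most $k\eta$. Hence that candidate has error $O(n^{t+1}\eta)$.

There are $N^{O(1)}$ candidates. By Hoeffding's inequality, the selected one also has error $O(n^{t+1}\eta)\le N^{-C_3}$, except with probability $N^{-2}$. Lemma 4.5 now applies. Estimating each weight to accuracy $\epsilon/k$ gives $\ell_1$ error at most $2\epsilon$, which is total variation at most $\epsilon$. ∎

### 4.1 Key Ideas for Lemma 4.3

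Constraint (P3) says, in a weak sense, that a nonzero combination of the true local vectors lies in the span of the formal ones. The Gram determinant of the two families together must therefore nearly vanish. By (3), some formal slot cannot differ from its true value on $r$ disjoint sets.

We reweight the pseudo-expectation toward as many disagreements as it allows. Once no further disagreement can be added, the remaining coordinates of some slot are concentrated at their true values. The exceptional set $Z$ is unavoidable, as the example in the introduction shows.

## 5 Discussions and Future Work

**Polynomial Time in General.** The only superpolynomial object in the algorithm is the dictionary. With the trivial envelope, it contains $n^{O(D)}$ monomials. Whether all bounded-width mixtures can be learned in polynomial time remains open.

**Dependence on the Number of Components.** Our exponents come from an iterated Ramsey argument and the real Nullstellensatz. They are enormous, and we give no explicit bound. A quantitative form of Lemma 4.1 would be the first step toward reasonable exponents.

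**Sampling from the Output.** As in [14], the learner returns parameters rather than a sampler. The output can be sampled efficiently whenever its components can, since the mixing weights are explicit.

## Appendix A: Proofs of Lemmas 4.1 and 4.2

Lemma 4.1 fails for complex coefficients. For example, $(-1)^{\binom{|x|}{2}}$ is a linear combination of $\mathrm i^{|x|}$ and $(-\mathrm i)^{|x|}$. The proof therefore uses the order of the reals.

### A.1 Ordered Families

Call a multilinear polynomial *uniform* if, for each $d\ge1$, its coefficients of degree $d$ are all positive, all negative or all zero. To *restrict* to a set of variables is to set the others to $0$. Restriction to at least $t$ variables preserves the degree and leading sign of a uniform polynomial.

By Ramsey's theorem for hypergraphs, any bounded number of polynomials of degree at most $t$, in sufficiently many variables, become uniform after restriction to some set of any prescribed size.

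A nonempty family is *ordered* if its members are uniform and its pairwise differences are uniform and nonconstant. Write $H\succ H'$ if $H-H'$ has positive top-degree coefficients. This is a total order on the family.

The *profile* of the family is $(c_t,\dots,c_1)$, where $c_d$ counts the distinct top-degree parts among the members of degree $d$. Profiles are well-ordered lexicographically.

**Claim.** For each profile and each $K$, there is an $m$ such that no ordered family with this profile, at most $K$ members and at least $m$ variables satisfies $\sum_j\alpha_je^{H_j}=0$ with all $\alpha_j\ne0$.

*Proof.* We induct on the profile, for all $K$ at once. For a given $K$, only finitely many profiles occur.

*Case I: no member is constant.* Choose a member of least degree $d$, and subtract it from all members. The relation persists and the family remains ordered. The entries of the profile above $d$ are unchanged, while $c_d$ drops by one. The induction hypothesis applies.

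*Case II: some member is constant.* If it is the only member, there is no relation. Otherwise, the largest or the smallest member is nonconstant. The two cases are symmetric, so assume that the largest member $H_1$ is nonconstant. Its top-degree coefficients are then positive.

Subtract the relation at $x_1=0$ from the relation at $x_1=1$. The constant member disappears, leaving
$$\sum_{j:\ H_j\text{ nonconstant}}\alpha_j\big(e^{H_j(1,\cdot)}-e^{H_j(0,\cdot)}\big)=0.$$
Restrict to a large set on which these exponents and their differences are uniform. Merge exponents that differ by a constant, and discard terms with zero coefficient.

We check that the term with exponent $H_1(1,\cdot)$ survives. For $j\ne1$, the difference $H_1(1,\cdot)-H_j(1,\cdot)$ is nonconstant. Also,
$$H_1(1,\cdot)-H_j(0,\cdot)=\partial_1H_1+(H_1-H_j)(0,\cdot).$$
Both summands have positive top-degree coefficients, and the second is nonconstant. So the sum is nonconstant, and no term with $j\ne1$ merges with $H_1(1,\cdot)$.

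If $\deg H_1\ge2$, then $\partial_1H_1$ is nonconstant, so $H_1(0,\cdot)$ does not merge with it either. If $\deg H_1=1$, the two merge with coefficient $\alpha_1(e^{\partial_1H_1}-1)\ne0$.

We obtain a relation for an ordered family with at most $2K$ members, none of them constant. Their top-degree parts are restrictions of the old ones, so the profile has not increased. Case I or the induction hypothesis applies. ∎

### A.2 Proof of Lemma 4.1

We use the polynomial Littlewood–Offord theorem [10, 20]. For all $d\ge1$ and $\gamma>0$ there is an $r_0$ such that the following holds. A real multilinear polynomial of degree $d$ with $r_0$ disjoint nonzero monomials of degree $d$ vanishes on at most a $\gamma$ fraction of the cube. Take $r_0$ valid for $\gamma=K^{-2}$ and all $d\le t$.

We may assume that $H_j(0)=0$. Let $m$ be large and let $r>tmK^2r_0$. Greedily choose disjoint sets $B_1,\dots,B_m$, each containing $r_0$ witnesses for every pair. This is possible because a used site blocks at most one witness of each pair.

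By a union bound, each $B_i$ has a subset $E_i$ such that the values $H_j(\mathbf 1_{E_i})$ are all distinct. Substitute $x=\sum_i\xi_i\mathbf 1_{E_i}$ with $\xi\in\{0,1\}^m$. The resulting polynomials have degree at most $t$, and every pairwise difference has a nonzero coefficient on every $\xi_i$.

A Ramsey restriction now gives an ordered family in as many variables as we wish. The Claim, applied to the support of any linear relation, finishes the proof. ∎

### A.3 Proof of Lemma 4.2

The real Nullstellensatz [7, Section 4.1] states the following. If a real polynomial $U_0$ vanishes on the real zero set of an ideal, then for some $a\ge1$ the ideal contains $U_0^{2a}$ plus a sum of squares.

Take the ideal generated by $\Gamma$ and the ties. Let $U_0$ be the numerator of $U$ multiplied by all the variables $z_{j,T}$. At a real point where the ties hold and $U_0\ne0$, the coefficients $\log z_{j,T}^2$ satisfy the hypothesis of Lemma 4.1. So $\Gamma>0$ there, and the Nullstellensatz applies. Dividing by the square of a monomial gives (3).

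For (4), substitute the local values at $y$. The ties hold, and each factor of $U$ has absolute value at least $\delta/2$. There are finitely many patterns, and the $z_{j,T}$ are bounded above and below. Hence $\Gamma\ge\delta^{O(1)}$. The singular values of the matrix $(q_j(y))_j$ are $O(1)$, so the least of them is at least $\delta^{O(1)}$. ∎

## Appendix B: Proof of Lemma 4.3

The Laurent polynomials used below have finitely many forms, determined by $k$ and $t$. Take $C_0$ larger than all their degrees.

Call a function of $x$ *simple* if it is uniformly $O(\zeta)$-close to a polynomial of norm $O(1)$ and degree at most $\log(1/\zeta)$. Note that $D=o(\log(1/\zeta))$. By Lemma 3.1, any product of constantly many factors of the following kinds is simple:

- members of $\mathcal D_B$;
- the functions $F_{B,\mu}$;
- Laurent monomials of degree at most $2C_0$ in the true variables;
- indicators of values of $x_B$.

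The measures $p$ and $\hat p$ agree to within $O(\zeta)$ on simple functions and on their absolute values.

**Feasibility.** Let $F_{B,\mu}$ approximate the true value of $\mu$ as in Lemma 3.1, and take it to be exact for global monomials. Then (P1) holds. The matrix in (P2) is $O(\zeta)$-close to a positive semidefinite matrix of rank one. The integrand in (P3) is simple, and by (1) it is $O(\zeta)$-close to a function with zero $p$-integral. So both constraints hold with $O(\zeta)$ in place of $\sqrt\zeta$.

Now fix any solution. Let $f,g$ be polynomials in the global variables of one block, with bounded coefficients and degree at most $C_0$. By (P2),
$$(\widetilde{\mathbb E}fg)^2\le(\widetilde{\mathbb E}f^2+C\sqrt\zeta)(\widetilde{\mathbb E}g^2+C\sqrt\zeta).\tag{5}$$
Put $u_\tau=\hat v_\tau^2e^{-\theta_\tau}-1$ and $\Phi_A=\prod_{\tau\in A}u_\tau$.

**A pattern for each full selection.** Let $A$ be full. Let $B$ be the union of its sets and of the given witnesses, $r$ for each pair. Let $\mathcal U$ be the set of components that have an unknown slot. Consider the vectors $q_j$ for $j\in\mathcal U$, followed by $\hat q_1,\dots,\hat q_k$. We assign a degree and witnesses to each pair of them.

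- A pair of true vectors, or a pair of formal vectors, receives the degree and the given witnesses of the corresponding components.
- For a pair $(q_j,\hat q_l)$, let $s$ be the exposed slot of $j$, and put $d_{jj}=0$. If $d_{jl}\ge\deg s$, use $d_{jl}$ and the given witnesses. Otherwise $l$ also belongs to $s$. In that case, use $\deg s$ and the $r$ sets of $A$ in $s$.

In every case, the slots above the assigned degree contribute the same factors to both vectors in (2). Thus the ties hold identically. Each factor of $U$ is either a constant of absolute value at least $\delta/2$, or $u_\tau$ for some $\tau\in A$. In particular, $U$ does not depend on $y$.

Multiply (3) by a suitable product of even powers of the $u_\tau$. This gives
$$\kappa\,\Phi_A^{2^e}+\sum_iS_i^2=G\,\Gamma,\qquad \kappa\ge\delta^{O(1)},\quad e=O(1),\tag{6}$$
with new Laurent polynomials $S_i$ and $G$.

**The right side is small.** Fix $j_0\in\mathcal U$. Let $\omega=\hat q_1\wedge\dots\wedge\hat q_k\wedge\bigwedge_{j\in\mathcal U}q_j$, so that $\Gamma=\langle\omega,\omega\rangle$. For $j\notin\mathcal U$ we have $q_j=\hat q_j$. Therefore (1) gives the following identity in the indeterminates:
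$$\sum_\sigma p(\sigma,y)\,\Psi(\sigma,y)\wedge\bigwedge_{j\in\mathcal U\setminus\{j_0\}}q_j=\pm\, m_{j_0}(y)\,\omega.$$
Take the inner product with $G\omega$, apply $\widetilde{\mathbb E}_{B,y}$, and sum over $y$. The left side becomes a bounded combination of terms $p[h\cdot\widetilde{\mathbb E}_{B,y}(\mu\Psi_\Sigma)]$, where $h$ is a Laurent monomial in the true variables. Approximate $h$ by Lemma 3.1, replace $p$ by $\hat p$, and apply (P3). We obtain
$$\Big|\sum_ym_{j_0}(y)\,\widetilde{\mathbb E}_{B,y}[G\Gamma]\Big|=O(\sqrt\zeta).\tag{7}$$

**The squares are nearly nonnegative.** The function $W(y)=\widetilde{\mathbb E}_{B,y}\sum_iS_i^2$ is simple. By (P2), it is at least $-O(\sqrt\zeta)$ at every sample point. So its negative part $(|W|-W)/2$ has $p$-integral $O(\sqrt\zeta)$. Since $m_{j_0}(y)\le\sum_\sigma p(\sigma,y)$,
$$\sum_ym_{j_0}(y)W(y)\ge-O(\sqrt\zeta).\tag{8}$$

We have $\sum_ym_{j_0}(y)=\Omega(\delta)$. Combining (6), (7) and (8) gives
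$$\widetilde{\mathbb E}\,\Phi_A^{2^e}\le\delta^{-O(1)}\sqrt\zeta\le\zeta^{1/4},$$
provided $c$ is small enough. Repeated use of (5) with $g=1$ yields
$$\widetilde{\mathbb E}\,\Phi_A^2\le\zeta^{c_1}\quad\text{for every full selection }A,\tag{9}$$
where $c_1\in(0,1/4]$ is a constant independent of $c$.

**Rounding.** Let $\lambda=\zeta^{c_1/(kr+1)}$. Choose a selection $A$ of maximum size subject to $\widetilde{\mathbb E}\Phi_A^2\ge\lambda^{|A|}$. The empty selection qualifies. By (9), $A$ is not full, so some exposed slot $s$ has fewer than $r$ sets in $A$. Let $Z$ be their union.

Let $\tau=(s,T)$ with $T\cap Z=\emptyset$. Then $A\cup\{\tau\}$ is a selection, and maximality gives $\widetilde{\mathbb E}[\Phi_A^2u_\tau^2]<\lambda^{|A|+1}$. Since $C\sqrt\zeta\le\lambda^{kr+1}$, inequality (5) gives
$$|\widetilde{\mathbb E}[\Phi_A^2u_\tau]|\le2\sqrt\lambda\;\widetilde{\mathbb E}\Phi_A^2.$$
Equivalently,
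$$\frac{\widetilde{\mathbb E}[\Phi_A^2\hat v_\tau^2]}{\widetilde{\mathbb E}\Phi_A^2}=e^{\theta_\tau}(1\pm2\sqrt\lambda).$$
Replacing the coefficients $\theta_{\tau'}$ in $\Phi_A$ by their nearest grid points changes the numerator and denominator by $O(\zeta)$. The denominator is at least $\lambda^{kr}\ge\zeta^{1/4}$, so the estimate has error $O(\sqrt\lambda)$. Clipping cannot increase this error. The lemma follows on taking $c\le c_1/(3(kr+1))$. ∎

## Appendix C: Proofs of Lemmas 4.4 and 4.5

### C.1 Proof of Lemma 4.4

The procedure enumerates every choice that we call a guess. We follow the branch on which all guesses are correct.

**Recovery outside a constant set.** We first recover, for each component of weight at least $\eta$, all coefficients that avoid some set of $O(1)$ sites.

Put $R=r+kt^2r$. Choose a constant $L$ with $(L/2)(c/2)^{kt}\ge(t+3)/c$. Apply Lemma D.1, guess its $\delta$ and $Z$, and pin $Z$ to $0$. Form a surrogate measure as follows:

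1. Drop the components of weight below $\delta^L$.
2. Make the modifications of Lemma D.1, and merge equal components.
3. Round the witness coefficients of the slots toward zero, to multiples of $\delta^L$.

The surrogate is $O(n^t\delta^L)$-close to the pinned measure. With $N^{O(1)}$ samples, the pinned empirical measure is $\zeta_0$-accurate for it, where $\zeta_0=\delta^{L/2}$. Guess its slots, witnesses and witness coefficients. There are $N^{O(1)}$ possibilities.

Put $\zeta_{i+1}=\zeta_i^{c/2}$. By the choice of $L$, we have $\zeta_i\le\delta^{(t+3)/c}$ for all $i\le kt$. In round $i=0,1,\dots$, do the following until all slots are known.

1. Run Algorithm 2 with accuracy $\zeta_i$, and guess the triple $(s,Z',\hat\theta_s)$ given by Lemma 4.3.
2. Pin $Z'$ to $0$.
3. In the surrogate, replace the value of $s$ by $\hat\theta_s$, leaving the witness coefficients unchanged. Declare $s$ known.

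After this round, the accuracy is $O(\zeta_i+n^t\zeta_i^c)\le\zeta_{i+1}$. Each pair loses at most $rt$ witnesses, and each weight loses at most a constant factor. Over all steps, each coefficient moves by at most $\delta^{t+1}\le\min(\eta,n^{-t})$.

The surrogate therefore remains $(r,\delta^2)$-regular, and Lemma 4.3 applies in every round. After at most $kt$ rounds, we know all coefficients that avoid the pinned sites, to within $\eta$.

**Recovery of the remaining coefficients.** Fix a component of weight at least $\eta$. We construct sets $\emptyset=Y_0\subseteq Y_1\subseteq\cdots$ of constant size, together with estimates of all $\theta_T$ with $|T\cap Y_i|<i$. For $i=0$ there is nothing to estimate.

Given $Y_i$, pin it to $\mathbf 1_S$ for each $S\subseteq Y_i$ in turn. Apply the preceding procedure with $\eta/C$ in place of $\eta$, and guess the output that corresponds to our component. Let $Y_{i+1}$ be the union of $Y_i$ and all the resulting exceptional sets.

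For nonempty $T'$ disjoint from $Y_i$, the coefficient of $x_{T'}$ in the pinned Hamiltonian is $\sum_{S'\subseteq S}\theta_{S'\cup T'}$. Möbius inversion over $S$ therefore recovers every $\theta_T$ with $T\not\subseteq Y_i$ that avoids $Y_{i+1}\setminus Y_i$. Guess the constantly many coefficients with $T\subseteq Y_i$ on a grid.

If $|T\cap Y_{i+1}|\le i$, then either $|T\cap Y_i|<i$ or $T$ avoids $Y_{i+1}\setminus Y_i$. This completes the induction step. At $i=t+1$, all coefficients are recovered.

The procedure makes constantly many guesses, each among $N^{O(1)}$ options. This gives the stated list size and running time. The correct branches use constantly many families of dictionaries, which gives the failure probability. ∎

### C.2 Proof of Lemma 4.5

Apply Lemma D.1 to the at most $2k$ Hamiltonians of $p$ and $f$, ignoring weights. Use $R=r$, $\eta=1/N$ and $L=t+C_2+2$. Put $\xi=n^t\delta^L$.

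On the subcube $x_Z=0$, the Hamiltonians fall into groups $g$. The members of a group are uniformly $\xi$-close to a representative $H_g$, and the representatives are $(r,\delta/2)$-separated. Let $B$ be the union of their witnesses. Define
$$a_g=\sum_{j\in g}w_jp_j(0),\qquad b_g=\sum_{l\in g}f_l(0),\qquad \rho=p/f.$$
For any $x$, let $x^\circ$ be $x$ with the sites of $Z\cup B$ set to zero.

Call $x$ *good* if $|\log\rho(x')-\log\rho(x)|\le\xi$ for every $x'$ that agrees with $x$ outside $Z\cup B$. The conditionals of $p$ and $f$ are bounded away from $0$ and $1$. So flipping a given bit changes $\log\rho$ by $O(\sqrt{\operatorname{err}(f)})$ in expected absolute value.

Since $|Z\cup B|=O(1)$ and each flip changes $p$ by a constant factor, Markov's inequality gives
$$\Pr_p[x\text{ is not good}]=O\big(\sqrt{\operatorname{err}(f)}/\xi\big)\le\xi,$$
provided $C_3$ is large enough.

Let $x$ be good, and let $y$ be its part outside $Z\cup B$. At each point $(0_Z,\sigma,y)$, we have $|p-\rho(x)f|=O(\xi)\,p(x)$. Replacing each Hamiltonian by its representative adds an error of the same order. Hence
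$$\Big\|\sum_g(a_g-\rho(x)b_g)\,e^{H_g(x^\circ)}q_g(y)\Big\|=O(\xi)\,p(x).$$
By (4), for every group $g$,
$$|a_g-\rho(x)b_g|\,e^{H_g(x^\circ)}=O(\xi\delta^{-C_2})\,p(x)=O(\delta^2)\,p(x).\tag{10}$$

For a term $f_l$ in group $g$, define $\tilde f_l=(a_g/b_g)f_l$. This is a constant multiple of $p'_l$. For every $x$, we have $f_l(x)=O(b_ge^{H_g(x^\circ)})$. So (10) gives
$$|\tilde f_l(x)-\rho(x)f_l(x)|=O(\delta^2)\,p(x)\quad\text{for good }x.$$
For every $x$, good or not,
$$\tilde f_l(x)=O(a_ge^{H_g(x^\circ)})=O(p(x))\quad\text{and}\quad\rho(x)f_l(x)\le p(x).$$
It follows that $\|\tilde f_l-\rho f_l\|_1=O(\delta^2)$.

The total mass of $\rho f_l$ is $\mathbb E_p[f_l/f]$. Rescaling $\tilde f_l$ to have this mass at most doubles the error, so
$$\big\|\mathbb E_p[f_l/f]\,p'_l-\rho f_l\big\|_1=O(\delta^2).$$
Finally, $\sum_l\rho f_l=p$. Summing over $l$ bounds the total error by $O(N^{-2})\le\epsilon$. ∎

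## Appendix D: Auxiliary Lemmas

### D.1 Regularization

**Lemma D.1.** Let $K,R\ge1$ and $L\ge2$ be constants, and let $\eta\le1/N$. For any $K$ weighted Hamiltonians, there are $\delta=\eta^{L^i}$ with $i=O(1)$ and a set $Z$ of $O(1)$ sites such that:

1. Each weight is at least $\delta$ or less than $\delta^L$.
2. After pinning $Z$ to $0$, one can change each coefficient by at most $\delta^L$ so that the distinct Hamiltonians are $(R,\delta/2)$-separated. The changes respect any common envelope.

*Proof.* An *item* is a pair of Hamiltonians together with a degree $d\in[t]$. Let $m$ be the number of items, and let $I=m+K+1$. Put $\delta_i=\eta^{L^i}$, $R_I=1$, and $R_i=tR+mR_{i+1}$ for $i<I$.

For an item, consider the sets of size $d$ on which the two coefficients differ by at least $\delta_i$. The item is *large at stage $i$* if at least $R_i$ sites are needed to meet all these sets. A weight is large at stage $i$ if it is at least $\delta_i$.

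Whatever is large at one stage remains large at the next. So there is an $i<I$ such that nothing changes from stage $i$ to stage $i+1$. Put $\delta=\delta_i$.

For each item that is not large, choose fewer than $R_{i+1}$ sites that meet all its differences of size at least $\delta^L$. Let $Z$ be the union of these choices. After deleting the sets that meet $Z$, a large item still needs at least $tR$ sites. It therefore has $R$ disjoint sets with difference at least $\delta$.

For each degree, call two Hamiltonians equivalent if their item is not large. This relation is transitive because $2\delta^L<\delta$. Replace each degree-$d$ part by that of a representative of its class. If two Hamiltonians remain distinct, the highest degree at which they are inequivalent supplies $R$ witnesses, with differences at least $\delta-2\delta^L\ge\delta/2$. ∎

### D.2 Proof of Lemma 3.1

Let $V$ be the family of sets $T$ that meet $B$ and have $\nu_T>0$. Let $\Lambda=\sum_{T\in V}\nu_T\le b\Delta$. Each monomial in question has the form
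$$\exp\Big(\sum_{T\in V}c_Tx_{T\setminus B}\Big),\qquad |c_T|\le C_0\nu_T,\quad \|c\|_1\le C_0(\beta+1).$$
If $V$ is empty, the constant $1$ suffices. Otherwise, truncate the exponential series at degree $D$. Since $D!\ge\zeta^{-2}$ and $\zeta$ is small, the error is at most $\zeta/2$.

For each $1\le d\le D$, draw $M$ independent tuples $(T_1,\dots,T_d)$ from $(\nu/\Lambda)^{\otimes d}$. Let $\mathcal D_B$ consist of $1$ and the monomials $\prod_ix_{T_i\setminus B}$ of these tuples.

For $h_1,\dots,h_d\in[-1,1]^V$, consider the difference between the empirical and true means of $\prod_ih_i(T_i)$. It is multilinear in $(h_1,\dots,h_d)$, so its absolute value is largest at one of $2^{d|V|}$ vertices. By Hoeffding's inequality and a union bound, some $M=N^{O(1)}\Delta^{O(D)}$ makes all these differences at most
$$\frac{\zeta}{10(1+C_0\Lambda)^D},$$
simultaneously for all $d$ and $B$, with probability $1-N^{-2}$.

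Take $h_i(T)=c_Tx_{T\setminus B}/(C_0\nu_T)$, and multiply the empirical mean by $(C_0\Lambda)^d$. The result is a combination of $\mathcal D_B$ that is uniformly $\zeta/10$-close to $(\sum_Tc_Tx_{T\setminus B})^d$. Taking $h_i(T)=|c_T|/(C_0\nu_T)$ shows that its norm is at most $\|c\|_1^d+\zeta/10$.

Divide by $d!$ and sum over $d$. The total error is at most $\zeta$, and the norm is at most $C_1=e^{C_0(\beta+1)}+1$. ∎
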